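\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{^{\mathrm{T}}}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\abs}[1]{\left| #1 \right|}
\newcommand{\set}[1]{\left\{ #1 \right\}}
\newcommand{\grad}{\nabla}
\newcommand{\Hol}{\mathcal{H}}

\title{How the convergence neighborhood of nonconvex ADMM\\ shrinks with the penalty parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work studies how accurate the initial guess of the alternating direction method of multipliers (ADMM) must be when the penalty parameter $\rho$ is large.
The setting is a problem with nonconvex equality constraints, near a solution that satisfies the linear independence constraint qualification and the second-order sufficient conditions.
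A polynomial problem with three subproblem variables shows that no neighborhood works for all large $\rho$, however the local minimizers of the subproblems are chosen.
If the local minimizer/multiplier pair nearest to the solution is chosen, as in Harwood's convergence theorem, the worst-case radius of convergence has exact order $\rho^{-1}$.
If the subproblems are minimized globally over a set on which the augmented Lagrangian grows quadratically, the radius depends on the smoothness of the constraints.
For H\"older smoothness $s\in(2,3]$ its exact worst-case order is $\rho^{-s/(2s-2)}$, which is $\rho^{-3/4}$ for Lipschitz Hessians.
When the coupling matrix annihilates at most one tangent direction of the constraints, the same formula is exact for every $s>2$, and the order for analytic constraints is $\rho^{-1/2}$.
When it annihilates none, and the subproblems are minimized over a small ball, the neighborhood does not shrink.
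\end{abstract}

\section{Introduction}
\label{sec:intro}

This work concerns the choice of the penalty parameter $\rho$ when ADMM is applied to a problem with nonconvex constraints.
Local convergence results require $\rho$ to exceed a threshold that cannot be computed in advance, so it is tempting to take $\rho$ very large.
For the classical method of multipliers this does no harm to the region of convergence: the admissible error in the initial multiplier grows in proportion to $\rho$ \cite[Prop.~2.4]{bertsekas82}.
We ask what happens for ADMM.

The starting point is Harwood's analysis \cite{harwood}, which allows nonconvex constraints in the subproblems.
Theorem~1 of that work asserts convergence for all $\rho>\rho^*$ from a ball of radius $\epsilon'$ around a regular solution.
The statement chooses $\epsilon'$ before $\rho$.
The constants in the proof depend on $\rho$, however, and \cite[\S4.3]{harwood} cautions that a large penalty may make a good initial guess harder to find.
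It is left undecided whether this is a feature of the proof or of the method.
The use of global solutions of the subproblems is raised in \cite[\S4.2]{harwood}.

Other local results include \cite{chatzipanagiotis}, for nonconvex objectives and convex constraint sets, and \cite{rockafellar,evens}, for progressive decoupling under local generalizations of monotonicity.
The recent work in \cite{xie} treats composite problems with a convex constraint set and obtains a neighborhood for each sufficiently large penalty.
Meanwhile, the global results in \cite{wang,themelis} rely on a smooth block or on Lipschitz sub-minimization paths.
The work in \cite{lin} allows prox-regular constraint sets and has a penalty threshold that is uniform over specified initial points, but its exact subproblem updates require an injective coupling matrix.
We know of no earlier result that determines how the radius of convergence depends on $\rho$ in the setting of \cite{harwood}.

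\textbf{Contribution and structure.}
We show that the neighborhood can be forced to shrink, and we find the rate.
Two rules for solving the subproblems are considered.
Rule (N) takes the nearest local minimizer/multiplier pair, as in \cite{harwood}.
Rule (G) takes a global minimizer over a set $X$ on which a quadratic growth condition holds.
The answer involves the space $K$ of tangent directions of the constraints that are invisible to the coupling matrix.
Under the regularity assumptions of \S\ref{sec:assm}, and up to constants depending on the problem, the results are as follows.

\begin{center}
\begin{tabular}{llll}
rule & constraints & guaranteed radius & optimality \\ \hline
(N) & $C^2$ & $\rho^{-1}$ & attained, with polynomial data \\
(G) & $C^2$ & $\rho^{-1}$ & no smaller exponent holds \\
(G) & smoothness $s\in(2,3]$ & $\rho^{-s/(2s-2)}$ & attained \\
(G) & smoothness $s>3$, $\dim K\le1$ & $\rho^{-s/(2s-2)}$ & attained \\
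(G) & analytic, $\dim K\le 1$ & $\rho^{-1/2}$ & attained, with polynomial data \\
(G), $X$ a small ball & $C^2$, $K=\set{0}$ & $1$ &
\end{tabular}
\end{center}

In particular, \cite[Theorem~1]{harwood} fails if $\epsilon'$ is read as independent of $\rho$.
It holds with $\epsilon'$ of order $1/\rho$, and that order cannot be improved.
The one case in which we do not determine the exponent for Rule (G) is $s>3$ (including analytic constraints) with $\dim K\ge2$.

The setting is fixed in \S\ref{sec:statement}.
The guarantees are proved in \S\ref{sec:conv} and Appendix~\ref{app:uniform}, and the matching examples are constructed in \S\ref{sec:examples}.
Section~\ref{sec:discussion} relates the arguments to other work.

\section{Statement and preliminaries}
\label{sec:statement}

\subsection{Problem statement, notation}

As in \cite{harwood}, we consider
\begin{equation}
\label{problem}
\tag{P}
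\min_{x,y}\set{ f(x) : c(x)=0,\; Ax+By=b },
\end{equation}
with $x\in\R^n$.
The Jacobian of $c$ is $\grad c(x)\tr$, and $M=\set{x: c(x)=0}$.
Norms are Euclidean.
For real $s>2$, we write $c\in\Hol^s$ if $c$ has derivatives up to order $k=\lceil s\rceil-1$ and those of order $k$ are locally H\"older continuous with exponent $s-k$.
Thus $\Hol^3$ consists of the mappings with locally Lipschitz Hessians.
We set $\Hol^2=C^2$.
The letter $C$ denotes a positive constant that may change from line to line.
It may depend on the problem, but never on $\rho$ or on the iteration.

\subsection{Method statement}

Fix $\rho>0$ and an initial guess $(y^0,\lambda^0)$ with $B\tr\lambda^0=0$.
At iteration $k$, ADMM obtains a point $x^{k+1}$ and a multiplier $\mu^{k+1}$ from the subproblem
\begin{equation}
\label{SP}
\tag{SP}
\min_x \set{ f(x)+(\lambda^k)\tr(Ax+By^k-b)+\frac{\rho}{2}\norm{Ax+By^k-b}^2 : c(x)=0 },
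\end{equation}
and then sets
\[
y^{k+1}=(B\tr B)^{-1}B\tr(b-Ax^{k+1}),\qquad
\lambda^{k+1}=\lambda^k+\rho\,(Ax^{k+1}+By^{k+1}-b).
\]
This is Algorithm~1 of \cite{harwood} without its stopping test.
The rule for solving \eqref{SP} is specified below.

\subsection{Assumptions}
\label{sec:assm}

The first assumption is Assumption~2 of \cite{harwood}.
It implies that $B$ has full column rank.

\begin{assumption}
\label{assm:regular}
The functions $f$ and $c$ are $C^2$, and $(x^*,y^*,\mu^*,\lambda^*)$ is a KKT point of \eqref{problem}.
The matrix
\[
\begin{bmatrix}\grad c(x^*)\tr & 0\\ A & B\end{bmatrix}
\]
has full row rank.
With $H=\grad^2 f(x^*)+\sum_j\mu_j^*\grad^2c_j(x^*)$, we have $v\tr Hv>0$ for every nonzero $(v,y)$ in the null space of this matrix.
\end{assumption}

The second assumption describes the sets over which we allow global minimization.
It holds for every sufficiently small closed ball centered at $x^*$ (see \S\ref{sec:prelim}), and in our examples it holds for $X=\R^n$.

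\begin{assumption}
\label{assm:growth}
The set $X$ is a closed neighborhood of $x^*$, and there are $\rho_1,\sigma_1>0$ such that
\[
f(x)-f(x^*)+(\lambda^*)\tr A(x-x^*)+\frac{\rho_1}{2}\norm{A(x-x^*)}^2\ge\sigma_1\norm{x-x^*}^2
\quad\text{for all } x\in M\cap X.
\]
\end{assumption}

The two rules are the following, with ties broken arbitrarily.
\begin{itemize}
\item[(N)] Among the local minimizer/multiplier pairs of \eqref{SP}, take one nearest to $(x^*,\mu^*)$. This is Assumption~3 of \cite{harwood}.
\item[(G)] Take a global minimizer of \eqref{SP} over $M\cap X$, together with its multiplier.
\end{itemize}
The \emph{radius of convergence} $R_{\rm N}(\rho)$, or $R_{\rm G}(\rho)$, is the supremum of those $\epsilon$ for which every run with
$\norm{(y^0,\lambda^0)-(y^*,\lambda^*)}<\epsilon$
is well defined and converges to $(x^*,y^*,\mu^*,\lambda^*)$.
Finally, let
\[
T=\ker\grad c(x^*)\tr,\qquad K=T\cap\ker A .
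\]
We call $K$ the space of \emph{hidden directions}.
It can be nonzero only if $A$ is not injective, as happens when a block has local variables that do not enter the coupling constraints.

\subsection{Preliminary analysis}
\label{sec:prelim}

Let Assumption~\ref{assm:regular} hold.
Translate so that $x^*=0$, $y^*=0$, and $b=0$.
Then replace $f$ by $f-f(0)+(\mu^*)\tr c+(\lambda^*)\tr Ax$, and subtract $(\mu^*,\lambda^*)$ from all multipliers.
Since $B\tr\lambda^*=0$, this does not change the iteration.
In the proofs of the guarantees we may therefore assume
\[
f(0)=0,\qquad \grad f(0)=0,\qquad \grad^2f(0)=H,\qquad \mu^*=0,\qquad\lambda^*=0 .
\]
By the second-order condition and \cite[Lemma~3.2.1]{bertsekas99}, there are $\rho_0,\sigma_0>0$ with
\begin{equation}
\label{eq:finsler}
v\tr Hv+\rho_0\norm{Av+By}^2\ge\sigma_0(\norm{v}^2+\norm{y}^2)\qquad\text{for all } v\in T \text{ and all } y.
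\end{equation}
A point $x\in M$ near $0$ is within $O(\norm{x}^2)$ of $T$.
Hence \eqref{eq:finsler} with $y=0$ gives Assumption~\ref{assm:growth} on small balls.

To describe one iteration, write $(y,\lambda)$ for the current iterate, $(x,\mu)$ for any KKT pair of \eqref{SP}, and $(y^+,\lambda^+)$ for the resulting update.
Put
\[
q=Ax+By^+,\qquad \Delta=\norm{Ax+By},\qquad p=\lambda+\rho(Ax+By)=\lambda^+-\rho B(y^+-y).
\]
The update of $y$ gives $B\tr q=0$.
Thus $B\tr\lambda^+=0$ and $\Delta^2=\norm{q}^2+\norm{B(y^+-y)}^2$.
Stationarity in \eqref{SP} reads
\begin{equation}
\label{eq:stat}
\grad f(x)+\grad c(x)\mu+A\tr p=0 .
\end{equation}
So $\grad c(x)\mu+A\tr\lambda^+=\rho A\tr B(y^+-y)-\grad f(x)$ and $B\tr\lambda^+=0$.
The rank condition persists near $0$, and therefore, for small $\norm{x}$,
\begin{equation}
\label{eq:mult}
\norm{\mu}+\norm{\lambda^+}\le C(\norm{x}+\rho\Delta),\qquad \norm{y^+}\le C\norm{x}.
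\end{equation}

We use the Lyapunov function of \cite[Appendix~A]{boyd} and \cite{harwood},
\[
V=\rho\norm{By}^2+\frac1\rho\norm{\lambda}^2,
\]
and write $V^+$ or $V^k$ for its value at other iterates.
If $A\bar x+B\bar y=0$, then $A(x-\bar x)=q-B(y^+-\bar y)$, and expanding the squares gives
\begin{equation}
\label{eq:fejer}
\rho\norm{B(y-\bar y)}^2+\frac1\rho\norm{\lambda}^2-\rho\norm{B(y^+-\bar y)}^2-\frac1\rho\norm{\lambda^+}^2
=\rho\Delta^2-2p\tr A(x-\bar x).
\end{equation}
In particular, $V-V^+=\rho\Delta^2-2p\tr Ax$.

\section{Convergence analysis}
\label{sec:conv}

The difficulty is that $\mu$ can be of order $\rho\Delta$, and it multiplies the curvature of $M$.
Testing \eqref{eq:stat} against $x$ controls this product only when $\mu$ is small.
We instead use a tangent vector in which the hidden component of $x$ has a reduced weight.
The weight is chosen to cancel the leading curvature term.

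\subsection{Supporting results}

We begin with coordinates on $M$.
By \eqref{eq:finsler}, $H$ is positive definite on $K$.
Hence $T=K\oplus W$, where
\[
W=\set{w\in T: a\tr Hw=0\text{ for all } a\in K},
\]
and $A$ is injective on $W$.
We write $v=a+w$ for the corresponding decomposition of $v\in T$.

Let $P$ be the orthogonal projector onto $AW$.
Let $\Pi_K:\R^n\to K$ be a linear map that is the identity on $K$ and zero on $W$.
Then $\Pi=\Pi_K+(A|_W)^{-1}PA$ maps $\R^n$ to $T$ and is the identity on $T$.
The inverse function theorem, applied to $x\mapsto(\Pi x,c(x))$, shows that $\Pi|_M$ has a local inverse $\chi$.
It is as smooth as $c$, and $\chi(v)=v+O(\norm{v}^2)$.
Put $\phi=A\chi$.
By construction $P\phi(a+w)=Aw$.
Since $\phi$ is also locally Lipschitz,
\begin{equation}
\label{eq:chart}
\norm{w}\le C\norm{\phi(v)},\qquad \norm{\phi(a)}\le\norm{\phi(v)}+C\norm{w}\le C\norm{\phi(v)} .
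\end{equation}
For a weight $\theta\in(0,1]$ and $x=\chi(a+w)$, define
\[
d(x)=\chi'(v)(\theta a+w),\qquad e(x)=Ad(x)-Ax=\phi'(v)(\theta a+w)-\phi(v).
\]
The vector $d(x)$ is tangent to $M$ at $x$.
Because $Aa=0$, the linear terms of $e$ cancel, so $\norm{e(x)}\le C\norm{x}^2$ for every $\theta$.
A suitable weight does better.

\begin{lemma}
\label{lem:weight}
Let Assumption~\ref{assm:regular} hold.
Suppose that $c\in\Hol^s$ with $s\ge2$, and that $s\le3$ or $\dim K\le1$.
Then $\theta$ can be chosen so that, for $x\in M$ near $0$,
\begin{equation}
\label{eq:defect}
\norm{e(x)}\le C\big(\norm{x}\norm{Ax}+\norm{x}^s\big).
\end{equation}
If $c$ is real analytic and $\dim K\le1$, the term $\norm{x}^s$ can be omitted.
\end{lemma}
\begin{proof}
The case $s=2$ has just been noted, so let $s>2$.
Regard $e$ as a function of $v$.
Its derivative in a direction $h\in W$ is $\phi''(v)[\theta a+w,h]$.
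Integrating from $a$ to $a+w$ and using \eqref{eq:chart},
\[
\norm{e(a+w)-e(a)}\le C\norm{v}\norm{w}\le C\norm{v}\norm{\phi(v)} .
\]
By the second inequality in \eqref{eq:chart}, it remains to bound $e(a)=\theta\phi'(a)a-\phi(a)$ by $C(\norm{a}\norm{\phi(a)}+\norm{a}^s)$ on $K$.
There is nothing to prove if $K=\set{0}$.

If $s\le3$, there is a homogeneous quadratic mapping $Q$ with $\phi(a)=Q(a)+O(\norm{a}^s)$ and $\phi'(a)a=2Q(a)+O(\norm{a}^s)$.
Take $\theta=1/2$.

If $\dim K=1$, identify $K$ with $\R$ and consider the Taylor polynomial of $\phi|_K$ of degree $\lceil s\rceil-1$.
If it vanishes, then $\phi(a)$ and $\phi'(a)a$ are both $O(\abs{a}^s)$, and any $\theta$ will do.
Otherwise let $\beta a^j$, with $\beta\neq0$, be its lowest term, and take $\theta=1/j$.
Then $e(a)=O(\abs{a}^{j+1}+\abs{a}^s)$, while $\abs{a}^j\le C\norm{\phi(a)}$.

In the analytic case, either $\phi|_K$ vanishes near $0$, or it has a lowest term $\beta a^j$ and the last argument gives $e(a)=O(\abs{a}^{j+1})$.
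\end{proof}

The next result shows that $e$ is the only obstacle to the decrease of $V$.

\begin{lemma}
\label{lem:descent}
Let Assumption~\ref{assm:regular} hold and fix $\theta\in(0,1]$.
There are $\sigma,\epsilon>0$ such that, if $\rho\ge16\rho_0$ and $(x,\mu)$ is a KKT pair of \eqref{SP} with $\norm{x}\le\epsilon$, then
\[
V-V^+\ge\frac34\rho\Delta^2+2\sigma\norm{x}^2-C\norm{\mu}\norm{e(x)} .
\]
\end{lemma}
\begin{proof}
Multiply \eqref{eq:stat} by $d=d(x)$.
Since $\grad c(x)\tr d=0$, we get $-p\tr Ax=\grad f(x)\tr d+p\tr e$.
By \eqref{eq:fejer},
\[
V-V^+=\rho\Delta^2+2\grad f(x)\tr d+2p\tr e .
\]
The definition of $W$ gives $\grad f(x)\tr d=\theta a\tr Ha+w\tr Hw+o(\norm{x}^2)$.
Apply \eqref{eq:finsler} to $(a,0)$ and to $(w,y^+)$, noting that $Aw+By^+=q+O(\norm{x}^2)$ and $\norm{q}\le\Delta$.
For some $\sigma>0$ and small $\epsilon$, this yields
\[
2\grad f(x)\tr d\ge3\sigma\norm{x}^2-4\rho_0\Delta^2 .
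\]
The vector $e$ lies in the range of $A$, so \eqref{eq:stat} implies
\[
\abs{p\tr e}\le C\norm{A\tr p}\norm{e}\le C(\norm{x}+\norm{\mu})\norm{e}.
\]
Finally, $C\norm{x}\norm{e}\le\sigma\norm{x}^2$ once $\epsilon$ is small enough.
\end{proof}

We also need to locate the minimizers of the subproblem.

\begin{lemma}
\label{lem:locate}
Let Assumptions~\ref{assm:regular} and \ref{assm:growth} hold, and let $\rho\ge\max\set{1,4\rho_1}$.
Then \eqref{SP} attains its minimum over $M\cap X$, and every minimizer $x$ satisfies
\[
\sigma_1\norm{x}^2+\frac\rho8\norm{Ax}^2\le V,\qquad \Delta\le4\sqrt{V/\rho}.
\]
If $\norm{x}$ is below a constant independent of $\rho$, then $x$ is a local minimizer of \eqref{SP} with a unique multiplier $\mu$, and $\norm{\mu}\le C\sqrt{\rho V}$.
\end{lemma}
\begin{proof}
Put $g=By+\lambda/\rho$, so that $\rho\norm{g}^2=V$.
Up to a constant, the objective of \eqref{SP} is $F(x)=f(x)+\frac\rho2\norm{Ax+g}^2$.
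We have $\norm{Ax+g}^2\ge\frac12\norm{Ax}^2-\norm{g}^2$, so Assumption~\ref{assm:growth} gives
\[
F(x)\ge\sigma_1\norm{x}^2+\frac\rho8\norm{Ax}^2-\frac V2\qquad\text{on } M\cap X .
\]
Thus the minimum is attained, and comparison with $F(0)=V/2$ proves the first bound.
The second follows from $\Delta\le\norm{Ax}+\norm{By}$.
A point near $0$ is interior to $X$, and $\grad c$ has full column rank there.
The bound on $\mu$ then comes from \eqref{eq:mult}.
\end{proof}

\subsection{Main result}

In the original variables, $V^k=\rho\norm{B(y^k-y^*)}^2+\norm{\lambda^k-\lambda^*}^2/\rho$.

\begin{theorem}
\label{thm:conv}
Let Assumption~\ref{assm:regular} hold, and for Rule (G) let Assumption~\ref{assm:growth} hold as well.
In each of the following cases there are positive constants $\delta$, $\kappa$, $\rho^*$ such that, for all $\rho\ge\rho^*$, every run satisfying the stated bound on $V^0$ is well defined, converges to $(x^*,y^*,\mu^*,\lambda^*)$, and has $V^{k+1}\le V^k/(1+\kappa/\rho)$.
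\begin{enumerate}
\item Rule (N) is used, and $V^0\le\delta/\rho$.
\item Rule (G) is used, $c\in\Hol^s$ with $s\ge2$, either $s\le3$ or $\dim K\le1$, and $V^0\le\delta\rho^{-1/(s-1)}$.
\item Rule (G) is used, $c$ is real analytic, $\dim K\le1$, and $V^0\le\delta$.
\end{enumerate}
Consequently, for $\rho\ge\rho^*$, the radius of convergence is at least a positive constant times $\rho^{-1}$, $\rho^{-s/(2s-2)}$, and $\rho^{-1/2}$, respectively.
\end{theorem}
\begin{proof}
Take $\delta\le1$ and $\rho^*\ge\max\set{1,4\rho_1,16\rho_0}$.
We claim that, for small $\delta$, an iterate satisfying the bound imposed on $V^0$ has a well-defined successor, and that
\begin{equation}
\label{eq:decrease}
V-V^+\ge\frac\rho2\Delta^2+\sigma\norm{x}^2 .
\end{equation}

In case~1, apply Lemma~\ref{lem:locate} with $X$ a small ball.
It provides a local minimizer/multiplier pair of norm at most $C\sqrt\delta$.
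The KKT pairs of \eqref{SP} with at most this norm form a compact set.
By \eqref{eq:finsler} and continuity, all of them satisfy the second-order sufficient conditions for \eqref{SP} if $\delta$ is small, uniformly in $\rho\ge\rho_0$.
So a nearest local minimizer/multiplier pair $(x,\mu)$ exists, and its norm is at most $C\sqrt\delta$.
Then $\norm{\mu}\norm{e}\le C\sqrt\delta\norm{x}^2$, and Lemma~\ref{lem:descent} gives \eqref{eq:decrease}.

In case~2, choose $\theta$ by Lemma~\ref{lem:weight}.
Lemma~\ref{lem:locate} gives $\norm{x}^2\le CV\le C\delta$.
Combine \eqref{eq:mult} and \eqref{eq:defect} with $\norm{Ax}\le\Delta+\norm{By}$.
The last term in Lemma~\ref{lem:descent} is then at most
\begin{align*}
&C\norm{x}^3+C\rho\Delta\norm{x}\big(\Delta+\norm{By}+\norm{x}^{s-1}\big)\\
&\qquad\le\Big(\frac18+C\norm{x}\Big)\rho\Delta^2
+C\Big(\norm{x}+\rho\norm{By}^2+\rho\norm{x}^{2s-2}\Big)\norm{x}^2 .
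\end{align*}
Here $\rho\norm{By}^2\le V\le\delta$ and $\rho\norm{x}^{2s-2}\le C\rho V^{s-1}\le C\delta$.
This proves \eqref{eq:decrease} for small $\delta$.
Case~3 is identical, except that the terms containing $s$ are absent.

By \eqref{eq:decrease}, the bound on $V$ passes to the next iterate, so the claim applies at every iteration.
Moreover, \eqref{eq:mult} and \eqref{eq:decrease} give
\[
V^+\le C\rho(\norm{x}^2+\rho\Delta^2)\le C\rho(V-V^+),
\]
which is the stated rate.
Hence $V^k\to0$.
Then $x$ and $\Delta$ tend to zero by \eqref{eq:decrease}, and $\mu$ does so by \eqref{eq:mult}.
The bounds on the radius follow from $V^0\le C\rho\norm{(y^0,\lambda^0)}^2$.
\end{proof}

Without hidden directions there is no shrinkage, provided that the minimization is confined to a small ball.
The proof is in Appendix~\ref{app:uniform}.

\begin{theorem}
\label{thm:uniform}
Let Assumption~\ref{assm:regular} hold with $K=\set{0}$, and let $X$ be a sufficiently small closed ball centered at $x^*$.
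There are $\epsilon,\rho^*>0$ such that $R_{\rm G}(\rho)\ge\epsilon$ for all $\rho\ge\rho^*$.
\end{theorem}

\section{Examples of nonconvergence}
\label{sec:examples}

We now show that each exponent in Theorem~\ref{thm:conv} is optimal.
Both examples have a single hidden direction and a unique global minimizer.
Both are started from the exact multiplier $\lambda^0=\lambda^*$.

\subsection{A small polynomial example}

Let $x=(a,\xi_1,\xi_2)$ and $y\in\R^2$, and consider
\begin{equation}
\label{ex:poly}
\begin{aligned}
\min_{x,y}\;& \tfrac12(\xi_1+a^2-1)^2+(a-1)^2(6a^2+2a+1)\\
\mathrm{s.t.}\;& \xi_2-a\xi_1=0,\qquad \xi-y=0 .
\end{aligned}
\end{equation}
Since $6a^2+2a+1\ge5/6$, the unique global minimizer is $x^*=(1,0,0)$, $y^*=0$, and its multipliers are zero.
The constraint Jacobian has full row rank everywhere.
At $x^*$ the Hessian of the objective is positive definite in $(a,\xi_1)$, and these two coordinates parameterize the null space of the Jacobian.
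So Assumption~\ref{assm:regular} holds, and $K$ is the $a$-axis.
Assumption~\ref{assm:growth} holds with $X=\R^3$, $\rho_1=1$, and $\sigma_1=1/2$.
The problem has another strict local minimizer at $x=(0,1,0)$, $y=(1,0)$, with objective value $1$.

\begin{theorem}
\label{thm:poly}
Apply ADMM to \eqref{ex:poly} with $\rho\ge1$, $\lambda^0=0$, and $y^0=(t,0)$, where $0<t\le1$.
\begin{enumerate}
\item If $t\ge7\rho^{-1/2}$, then every subproblem has exactly one KKT point, which is its global minimizer, and $y^k\to(1,0)$.
\item If $t\ge30\rho^{-1}$ and Rule (N) is used, then $y^k\to(1,0)$.
\end{enumerate}
In particular, $R_{\rm N}(\rho)\le30\rho^{-1}$ and, with $X=\R^3$, $R_{\rm G}(\rho)\le7\rho^{-1/2}$ for all $\rho\ge49$.
\end{theorem}
\begin{proof}
Since $B=-I$, we have $\lambda^k=0$ and $y^{k+1}=\xi^{k+1}$ throughout.
Consider the subproblem at $y=(t,0)$.
After eliminating $\xi_2$, it is the unconstrained minimization of the coercive function
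\[
F(a,\xi_1)=\tfrac12(\xi_1+a^2-1)^2+6a^4-10a^3+3a^2+1+\tfrac\rho2\big((\xi_1-t)^2+a^2\xi_1^2\big).
\]
The multiplier of the eliminated constraint is $\mu=-\rho a\xi_1$.
The critical points of $F$ are given by
\[
\xi_1=\frac{\rho t+1-a^2}{1+\rho+\rho a^2},\qquad
a\,G=0,\qquad\text{where } G=2(13a-2)(a-1)+2\xi_1+\rho\xi_1^2 .
\]
One solution is
\begin{equation}
\label{eq:decoy}
a=0,\qquad \xi=\Big(\frac{\rho t+1}{\rho+1},\,0\Big),\qquad\mu=0 .
\end{equation}
The Hessian of $F$ there is $\mathrm{diag}(G,1+\rho)$ with $G>0$, so this point is a strict local minimizer.
Its distance from $(x^*,\mu^*)$ is at most $\sqrt2$.

Any other critical point has $G=0$.
If $\abs{a}>1$, then
\[
2\xi_1\ge-\frac{2(a^2-1)}{a^2+2}\ge-2(\abs{a}-1),\qquad 2(13a-2)(a-1)\ge22(\abs{a}-1),
\]
and so $G>0$.
Hence $\abs{a}\le1$, which gives $\xi_1\ge\rho t/(1+2\rho)\ge t/3$.
Now $G=0$ forces $2/13<a<1$.
It also forces $\rho\xi_1^2<5$, because $2(13a-2)(a-1)\ge-121/26$.

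If $t\ge7\rho^{-1/2}$, then $\rho\xi_1^2\ge49/9>5$, so there is no other critical point.
If $t\ge30/\rho$, then any other critical point has $\abs{\mu}\ge20/13>\sqrt2$, so Rule (N) selects \eqref{eq:decoy}.
In both cases the next iterate is $(t^+,0)$, with $t^+=(\rho t+1)/(\rho+1)\in[t,1]$.
The argument therefore repeats, and $1-t$ is multiplied by $\rho/(\rho+1)$ at each step.
\end{proof}

Part~1 applies to every rule for selecting local minimizers, since there is nothing to select.
The iterates satisfy all three assumptions of \cite[Theorem~1]{harwood}, and their initial distance from the solution can tend to zero as $\rho\to\infty$.

\subsection{Constraints of finite smoothness}

For the remaining exponents, we construct a curve along which ADMM moves away from the solution.
We first choose points $Z_k$ in the plane, whose nearest neighbors in a second sequence $Q_k$ will drive the iteration.

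Let $L\ge13$ be a large number and $\gamma=1+3/L$.
For an integer $k=3m+i$, with $m\in\mathbb Z$ and $i\in\set{0,1,2}$, put
\[
\ell_k=\gamma^m,\qquad Z_k=\ell_k\,(L+i,\;\zeta_i),\qquad Q_k=\ell_k\,(L+i+1,\;\pi_i),
\]
where $(\zeta_0,\zeta_1,\zeta_2)=(0,2,-3)$ and $(\pi_0,\pi_1,\pi_2)=(-2,5,-3)$.
Since $\gamma L=L+3$, the coordinates of these points satisfy
\begin{equation}
\label{eq:gait}
Z_{k+1}=(Q_{k,1},\;Z_{k,2}-Q_{k,2}).
\end{equation}
With $\Gamma=L+3$, we also have $\sum_{j\le k}\ell_j\le\frac{3\gamma}{\gamma-1}\ell_k=\Gamma\ell_k$.

\begin{lemma}
\label{lem:curve}
If $L$ is large enough, there is a $C^\infty$ mapping $\Psi:(0,\infty)\to\R^3$ with $\Psi(\gamma\tau)=\gamma\Psi(\tau)$ that has the following properties for every $k\in\mathbb Z$.
\begin{enumerate}
\item Each point of $\set{Q_k}\times[-\ell_k,\ell_k]$ equals $\Psi(\tau)$ for some $\tau\le2\ell_k$.
\item If a point of $\Psi((0,\infty))\cup\set{0}$ has distance less than $\norm{Z_k-Q_k}+\ell_k/3$ from $(Z_k,0)$, then it lies on the line $\set{Q_k}\times\R$.
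\end{enumerate}
\end{lemma}
\begin{proof}
We first show that, for large $L$,
\begin{equation}
\label{eq:margin}
\norm{Z_k-Q_j}\ge\norm{Z_k-Q_k}+\ell_k/3\qquad\text{for all } j\ne k .
\end{equation}
By scaling, we may assume $k\in\set{0,1,2}$.
Translate by $-(L,0)$ and let $L\to\infty$.
Then $Z_k$ becomes $(k,\zeta_k)$, and each $Q_j$ tends to $(j+1,\pi_{j\bmod3})$.
In the limit, the squared distances are as follows.
\[
\begin{array}{c|ccc}
k&0&1&2\\ \hline
\norm{Z_k-Q_k}^2&5&10&1\\
\min_{j\ne k}\norm{Z_k-Q_j}^2&8&13&2
\end{array}
\]
In each column the square roots differ by more than $2/5$.
This proves \eqref{eq:margin} for $\abs{j}\le10$ and large $L$.
The first coordinate of $Q_j$ increases with $j$, so for $\abs{j}\ge10$ and large $L$ the horizontal distance alone exceeds $8$.
This proves \eqref{eq:margin} in general.

On the interval $[\gamma^{j/3},\gamma^{(j+1)/3}]$, let $\Psi$ travel along straight segments through the points
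\[
(Q_j,8\ell_j),\qquad(Q_j,-\ell_j),\qquad(Q_j,8\ell_j),\qquad(Q_{j+1},8\ell_{j+1}),
\]
in this order.
Parameterize the pieces $j=0,1,2$ so that all derivatives vanish at these points, and extend by $\Psi(\gamma\tau)=\gamma\Psi(\tau)$.
The resulting mapping is smooth.
Property~1 holds because $\gamma^{(k+1)/3}\le\gamma\ell_k\le2\ell_k$.

For property~2, the vertical segments with $j\ne k$ are excluded by \eqref{eq:margin}.
Consider the segment from $(Q_j,8\ell_j)$ to $(Q_{j+1},8\ell_{j+1})$.
If $\ell_j\ge\ell_k/2$, its third coordinate is at least $4\ell_k$.
If $\ell_j<\ell_k/2$, its first coordinate is at most $(L+5)\ell_j\le(L-4)\ell_k$, whereas $Z_{k,1}\ge L\ell_k$.
In either case its distance from $(Z_k,0)$ is at least $4\ell_k$, and the same is true of the origin.
Since $4>\sqrt{10}+1/3$, these points are excluded too.
\end{proof}

Fix such an $L$ and a number $s>2$.
Define $\psi(a)=\Psi(a^s)$ for $a>0$, and $\psi(a)=0$ for $a\le0$.
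The relation $\psi(\gamma^{1/s}a)=\gamma\psi(a)$ gives $\norm{\psi^{(j)}(a)}\le C_ja^{s-j}$ for all $j\ge0$ and $a>0$.
Hence $\psi\in\Hol^s$ and $\psi'(0)=0$.
Put
\[
\eta=\frac1{70\Gamma^2},\qquad
N=\begin{bmatrix}1&0&0&0\\0&\sqrt\eta&0&\sqrt{1-\eta}\\0&0&1&0\end{bmatrix}.
\]
The rows of $N$ are orthonormal.
With $x=(a,\xi)\in\R\times\R^4$ and $y\in\R^3$, consider
\begin{equation}
\label{ex:holder}
\min_{x,y}\set{\tfrac12a^2 : N\xi-\psi(a)=0,\;\; \xi-(y,0)=0}.
\end{equation}
The first three columns of $N$ are linearly independent, so the constraint Jacobian has full row rank everywhere.
The feasible set is a curve parameterized by $a$, and the only KKT point is the origin, with zero multipliers.
There the null space of the Jacobian is the $a$-axis.
So Assumption~\ref{assm:regular} holds with $\dim K=1$.
Assumption~\ref{assm:growth} holds with $X=\R^5$, $\rho_1=1$, and $\sigma_1=1/2$.

\begin{theorem}
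\label{thm:holder}
Let $s>2$, and apply Rule (G) with $X=\R^5$ to \eqref{ex:holder}.
For every $\rho>0$ there is a point $\bar y$ with $0<\norm{\bar y}\le C\rho^{-s/(2s-2)}$ such that every run with
\[
\lambda^0=0,\qquad\norm{y^0-\bar y}\le(\eta/L)\norm{\bar y}
\]
satisfies $\norm{y^k}\to\infty$.
In particular, $R_{\rm G}(\rho)\le C\rho^{-s/(2s-2)}$.
\end{theorem}
\begin{proof}
We first simplify the iteration.
The condition $B\tr\lambda=0$ means that $\lambda=(0,0,0,\rho u)$ for a scalar $u$.
Up to a constant, the objective of \eqref{SP} is $\frac12a^2+\frac\rho2\norm{\xi-(y,-u)}^2$.
Put $z=N(y,-u)$ and $D=z-\psi(a)$.
For fixed $a$, the optimal $\xi$ is $(y,-u)-N\tr D$.
Therefore Rule (G) chooses
\begin{equation}
\label{eq:reduced}
a\in\arg\min_{a'}\set{(a')^2/\rho+\norm{z-\psi(a')}^2}.
\end{equation}
The updates are $y^+=(\xi_1,\xi_2,\xi_3)$ and $u^+=u+\xi_4=-\sqrt{1-\eta}\,D_2$.
In terms of $z$ and $h=\sqrt\eta\,y_2$, they become
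\begin{equation}
\label{eq:zupdate}
z^+=\big(\psi_1(a),\;h+(1-2\eta)D_2,\;\psi_3(a)\big),\qquad h^+=h-\eta D_2 .
\end{equation}

Let $k_0$ be the least multiple of $3$ with $\ell_{k_0}\ge\big(2/(\eta^2\rho)\big)^{s/(2s-2)}$.
Then
\begin{equation}
\label{eq:weak}
(2\ell_k)^{2/s}/\rho\le\eta^2\ell_k^2\qquad\text{for all } k\ge k_0 .
\end{equation}
Set $\bar y=(Z_{k_0},0)=(L\ell_{k_0},0,0)$, which has the required size.
Number the iterations starting from $k_0$, and let $E^k=z^k-(Z_k,0)$.
We prove by induction that
\begin{equation}
\label{eq:track}
\norm{E^k}\le\ell_k/10\qquad\text{for all } k\ge k_0 .
\end{equation}
Initially, both $\norm{E^{k_0}}$ and $\abs{h^{k_0}}$ are at most $\eta\ell_{k_0}$.

Suppose that \eqref{eq:track} holds at some index $k$, and let $a$ solve \eqref{eq:reduced} for $z=z^k$.
By Lemma~\ref{lem:curve}, the point $(Q_k,z_3^k)$ equals $\psi(\hat a)$ for some $0<\hat a\le(2\ell_k)^{1/s}$.
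Comparing $a$ with $\hat a$ and using \eqref{eq:weak},
\begin{equation}
\label{eq:compare}
\norm{z^k-\psi(a)}^2\le\norm{z^k-(Q_k,z^k_3)}^2+\eta^2\ell_k^2 .
\end{equation}
It follows that
\[
\norm{(Z_k,0)-\psi(a)}\le\norm{Z_k-Q_k}+(1/5+\eta)\ell_k<\norm{Z_k-Q_k}+\ell_k/3 .
\]
By Lemma~\ref{lem:curve}, the first two coordinates of $\psi(a)$ are those of $Q_k$.
Then \eqref{eq:compare} gives $\abs{\psi_3(a)-z^k_3}\le\eta\ell_k$.
Also $D_2=E_2^k+Z_{k,2}-Q_{k,2}$, so $\abs{D_2}\le4\ell_k$.
From \eqref{eq:gait} and \eqref{eq:zupdate} we obtain
\[
E_1^{k+1}=0,\qquad
\abs{E_2^{k+1}-E_2^k}\le\abs{h^k}+8\eta\ell_k,\qquad
\abs{E_3^{k+1}-E_3^k}\le\eta\ell_k,\qquad
\abs{h^{k+1}-h^k}\le4\eta\ell_k .
\]

Now suppose that \eqref{eq:track} holds from $k_0$ through $k$, so that these estimates hold at all those indices.
Summing the last one gives $\abs{h^j}\le5\Gamma\eta\ell_j$ for $k_0\le j\le k$.
Summing the other two, and recalling that $\Gamma\ge16$,
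\[
\norm{E^{k+1}}\le2\eta\ell_{k_0}+(5\Gamma+9)\eta\sum_{j=k_0}^k\ell_j\le7\Gamma^2\eta\ell_k=\ell_k/10\le\ell_{k+1}/10 .
\]
This completes the induction.
Finally, $y_1^{k+1}=z_1^{k+1}=Q_{k,1}\ge L\ell_k\to\infty$.
\end{proof}

The divergence is geometric, and it occurs on a fixed fraction of the volume of a ball of radius $C\rho^{-s/(2s-2)}$ around $y^*$.
All of these examples have $C^2$ data, and $s/(2s-2)\to1$ as $s\downarrow2$.
So no exponent smaller than $1$ is valid for Rule (G) over the class $C^2$.

\section{Discussion}
\label{sec:discussion}

\subsection{Compared with other work}

The identity \eqref{eq:fejer} is the usual one from the convex theory \cite{boyd}, and its use near a regular nonconvex solution follows \cite{harwood}.
In place of the sensitivity analysis in \cite{harwood}, we use the weighted vector $d(x)$, which is modeled on Euler's identity for weighted homogeneous functions.
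This allows the multiplier $\mu$ to be large, so that the iterates need not lie in the region where sensitivity analysis applies.

After eliminating $\xi$, the iteration for \eqref{ex:holder} is a small perturbation of the Douglas--Rachford method for a subspace and a nonconvex set.
That method is known to be capable of cycling; see \cite{bauschkeNoll,bauschkeDao}.
The second component of \eqref{eq:gait} is the error-feedback recursion of sigma-delta quantization \cite{daubechies}.
Our example has to combine such a recursion with steady outward motion, while keeping the constraint qualification and a prescribed smoothness.

In the other direction, Douglas--Rachford converges locally for regular sets that meet transversally \cite{phan}, and the proof of Theorem~\ref{thm:uniform} adapts that kind of contraction argument.
Theorem~\ref{thm:uniform} is also in the spirit of the results for injective coupling matrices in \cite{lin}.
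Hidden directions take us outside those settings, because $A(M)$ can be singular even though $M$ is a manifold.

\subsection{Local versus global solution}

On problem \eqref{ex:poly}, Theorems~\ref{thm:conv} and \ref{thm:poly} show that $R_{\rm N}(\rho)$ has order $\rho^{-1}$, while $R_{\rm G}(\rho)$ has order $\rho^{-1/2}$.
The loss under Rule (N) comes from including $\mu$ in the distance: a remote local minimizer with a small multiplier can be preferred to a nearby one with a large multiplier.
Cases~2 and~3 of Theorem~\ref{thm:conv} use only that the selected KKT pair satisfies $\norm{x^{k+1}-x^*}^2\le CV^k$.
By Lemma~\ref{lem:locate}, they therefore also hold if one selects a local minimizer nearest to $x^*$ in $x$ alone, whenever one exists.
We do not claim that Theorem~\ref{thm:holder} extends to that rule.

\subsection{The remaining case}

The exponent for Rule (G) can be read as a balance of two terms.
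In \eqref{ex:holder}, moving the hidden variable by $a$ costs about $a^2$ in the objective.
It moves $Ax$ by about $a^s$, which changes the penalty by about $\rho a^{2s}$.
The penalty dominates once $a^s$ exceeds $\rho^{-s/(2s-2)}$.

For $s>3$ and $\dim K\ge2$, different hidden directions can have different orders of vanishing, and a single weight $\theta$ no longer suffices.
Our results show only that the worst-case exponent over $\Hol^s$ lies between $s/(2s-2)$ and $3/4$.
For analytic constraints it lies between $1/2$ and $3/4$.
We expect the lower values to be correct, but have not proved this.

\section{Conclusions}

Raising the penalty parameter can destroy the convergence of nonconvex ADMM from a given initial guess, even at a unique global minimizer satisfying the standard regularity conditions.
Under the hypotheses of \cite{harwood}, the best possible guaranteed radius has order $1/\rho$.
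Global minimization of the subproblems, under a quadratic growth condition, improves this to exactly $\rho^{-3/4}$ in the worst case for constraints with Lipschitz Hessians.
Neither further smoothness nor another choice of local minimizers gives a general guarantee better than $\rho^{-1/2}$.

\appendix

\section{Problems without hidden directions}
\label{app:uniform}

We prove Theorem~\ref{thm:uniform}.
The idea is that the iterates approach the feasible set at a linear rate independent of $\rho$, so that $V$ can increase by at most a bounded factor.

\begin{proof}
Let $\rho\ge\max\set{1,4\rho_1,16\rho_0}$.
Since $K=\set{0}$, we have $P\phi(v)=Av$, with $A$ injective on $T$.
If the ball $X$ is small, it follows that
\begin{equation}
\label{eq:embed}
\norm{x-\bar x}\le C\norm{A(x-\bar x)}\qquad\text{for all } x,\bar x\in M\cap X .
\end{equation}
Put $\nu_k=\sqrt{V^k/\rho}$, and define
\[
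S_k^2=\min\set{\norm{B(y^k-\bar y)}^2+\norm{\lambda^k/\rho}^2 : \bar x\in M\cap X,\; A\bar x+B\bar y=0}.
\]
Then $S_k\le\nu_k$.
Consider iteration $k$, write $x=x^{k+1}$ and $\mu=\mu^{k+1}$, and suppose that $\nu_k$ is small.
By Lemma~\ref{lem:locate}, \eqref{eq:embed}, and \eqref{eq:mult}, the pair $(x,\mu)$ is a KKT pair, and $\norm{x}$, $\Delta$, and $\norm{\mu}/\rho$ are all at most $C\nu_k$.

The constraint Jacobian has full row rank, so the distance from a point near the solution to the feasible set is at most a constant times its constraint residual \cite{dontchev}.
Thus $(x,y^{k+1})$ is within $C\norm{q}$ of a feasible point, whose first component lies in $X$.
Together with \eqref{eq:mult}, this gives $S_{k+1}\le C(\Delta+\norm{x}/\rho)$.
Hence there is a constant $\omega\in(0,1)$ with
\begin{equation}
\label{eq:errorbound}
\Delta^2/4\ge\omega S_{k+1}^2-C\norm{x}^2/\rho^2 .
\end{equation}

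Next let $(\bar x,\bar y)$ attain $S_k$.
By \eqref{eq:embed}, $\norm{x-\bar x}\le C(\Delta+S_k)$.
Since $c(x)=c(\bar x)=0$, we have $\norm{\grad c(x)\tr(x-\bar x)}\le C\norm{x-\bar x}^2$.
Divide \eqref{eq:fejer} by $\rho$ and use \eqref{eq:stat} to obtain
\begin{align*}
S_k^2-S_{k+1}^2
&\ge\Delta^2+\frac2\rho\big(\grad f(x)+\grad c(x)\mu\big)\tr(x-\bar x)\\
&\ge\Delta^2-\frac{C\norm{x}}\rho(\Delta+S_k)-C\nu_k(\Delta+S_k)^2\\
&\ge\frac12\Delta^2-\frac\omega2S_k^2-\frac{C\norm{x}^2}{\rho^2}.
\end{align*}
The last step holds when $\nu_k$ is below a constant independent of $\rho$.
Combining this with \eqref{eq:errorbound},
\[
(1+\omega)S_{k+1}^2+\Delta^2/4\le(1+\omega/2)S_k^2+C\nu_k^2/\rho^2 .
\]
With $\vartheta=\sqrt{(1+\omega/2)/(1+\omega)}<1$, we conclude that
\begin{equation}
\label{eq:fast}
S_{k+1}\le\vartheta S_k+C\nu_k/\rho,\qquad\Delta\le C(S_k+\nu_k/\rho).
\end{equation}

Now let $\nu_0$ be small, and assume inductively that $\nu_j\le2\nu_0$ for all $j\le k$.
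By \eqref{eq:fast}, iteration $j\le k$ has $\Delta\le C\nu_0(\vartheta^j+1/\rho)$, and so $\norm{\mu}\le C\nu_0(1+\rho\vartheta^j)$ by \eqref{eq:mult}.
Apply Lemma~\ref{lem:descent}, using $\norm{e}\le C\norm{x}^2$ and $\rho\norm{x}^2\le CV^j$.
For small $\nu_0$ this gives
\begin{equation}
\label{eq:slow}
V^{j+1}+\frac34\rho\Delta^2+\sigma\norm{x}^2\le(1+C\nu_0\vartheta^j)V^j .
\end{equation}
If $\nu_0$ is so small that $\prod_{j\ge0}(1+C\nu_0\vartheta^j)\le4$, then $\nu_{k+1}\le2\nu_0$, which completes the induction.

Summing \eqref{eq:slow} over all $j$ shows that $x$ and $\Delta$ tend to zero.
By \eqref{eq:mult}, so do $y^k$, $\mu^k$, and $\lambda^k$.
None of the conditions on $\nu_0$ involves $\rho$, and $\nu_0\le C\norm{(y^0,\lambda^0)}$.
This proves the theorem.
\end{proof}

\begin{thebibliography}{99}

\bibitem{bauschkeDao}
H.~H. Bauschke, M.~N. Dao, and S.~B. Lindstrom.
The Douglas--Rachford algorithm for a hyperplane and a doubleton.
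\emph{J. Global Optim.}, 74, 2019.

\bibitem{bauschkeNoll}
H.~H. Bauschke and D.~Noll.
On the local convergence of the Douglas--Rachford algorithm.
\emph{Arch. Math.}, 102, 2014. arXiv:1401.6188.

\bibitem{bertsekas82}
D.~P. Bertsekas.
\emph{Constrained Optimization and Lagrange Multiplier Methods}.
Academic Press, 1982.

\bibitem{bertsekas99}
D.~P. Bertsekas.
\emph{Nonlinear Programming}.
Athena Scientific, second edition, 1999.

\bibitem{boyd}
S.~Boyd, N.~Parikh, E.~Chu, B.~Peleato, and J.~Eckstein.
Distributed optimization and statistical learning via the alternating direction method of multipliers.
\emph{Found. Trends Mach. Learn.}, 3, 2011.

\bibitem{chatzipanagiotis}
N.~Chatzipanagiotis and M.~M. Zavlanos.
On the convergence of a distributed augmented Lagrangian method for nonconvex optimization.
\emph{IEEE Trans. Automat. Control}, 62, 2017.

\bibitem{daubechies}
I.~Daubechies and R.~DeVore.
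Approximating a bandlimited function using very coarsely quantized data: a family of stable sigma-delta modulators of arbitrary order.
\emph{Ann. of Math.}, 158, 2003.

\bibitem{dontchev}
A.~L. Dontchev and R.~T. Rockafellar.
\emph{Implicit Functions and Solution Mappings}.
Springer, second edition, 2014.

\bibitem{evens}
B.~Evens, P.~Latafat, and P.~Patrinos.
Spingarn's method and progressive decoupling beyond elicitable monotonicity.
arXiv:2504.00836, 2025.

\bibitem{harwood}
S.~M. Harwood.
Analysis of the alternating direction method of multipliers for nonconvex problems.
\emph{Oper. Res. Forum}, 2, 2021. arXiv:1902.07815.

\bibitem{lin}
H.~Lin, J.~Yang, S.~Chen, and S.~Ma.
Fixed-parameter ADMM for nonconvex nonsmooth optimization.
arXiv:2612.33172, 2026.

\bibitem{phan}
H.~M. Phan.
Linear convergence of the Douglas--Rachford method for two closed sets.
\emph{Optimization}, 65, 2016.

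\bibitem{rockafellar}
R.~T. Rockafellar.
Progressive decoupling of linkages in optimization and variational inequalities with elicitable convexity or monotonicity.
\emph{Set-Valued Var. Anal.}, 27, 2019.

\bibitem{themelis}
A.~Themelis and P.~Patrinos.
Douglas--Rachford splitting and ADMM for nonconvex optimization: tight convergence results.
\emph{SIAM J. Optim.}, 30, 2020. arXiv:1709.05747.

\bibitem{wang}
Y.~Wang, W.~Yin, and J.~Zeng.
Global convergence of ADMM in nonconvex nonsmooth optimization.
\emph{J. Sci. Comput.}, 78, 2019. arXiv:1511.06324.

\bibitem{xie}
X.~Xie, L.~Yang, and Q.~Li.
Local convergence analysis of ADMM for nonconvex composite optimization.
arXiv:2603.20751, 2026.

\end{thebibliography}

\end{document}
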